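# Inferring Sparse Non-Gaussian Regulatory Networks from Arbitrarily Mixed Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-expression is usually taken to show which genes interact, but not which gene regulates which. We prove that the directions can survive an arbitrary unknown invertible mixing of the samples when genes outnumber the samples in each study. We consider linear structural equation models on $p$ genes with bounded in-degree, summable effects, contracting feedback loops and smooth light-tailed errors. A fixed fraction of the latent samples must carry signal. If the errors are skewed and the skewness of the genes does not cancel on average, a polynomial-time estimator recovers the directed graph from the column spaces of the data alone. It needs the edge weights to exceed $N^{-1/2}+\sqrt{n/p}$ by a polylogarithmic factor, where $N$ is the total sample size and $n$ is the size of the largest study. For errors with positive excess kurtosis we prove the same guarantee without a bound on running time. In particular, for weights of constant order, one sample covariance matrix determines the directed network when $\operatorname{polylog}p\le n\le p/\operatorname{polylog}p$. The upper limit is sharp up to logarithms: two networks in this class with an edge reversed have sample covariance matrices that are distinguishable when $1\ll n\ll p$ and indistinguishable when $n\gg p$.

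## 1 Introduction

Transcriptome compendia collect experiments from many laboratories. A typical study measures thousands of genes in at most a few hundred samples, which are coupled by experimental design and batch effects. The object of biological interest is the gene regulatory network, a directed graph that may contain feedback.

Pandeva, Jonker, Hamoen, Mooij and Forré [1] model study $d$ as $X_d=S_dA_d+Z_dB_d$. The signal loadings $S_d$ share a network across studies, $Z_d$ is noise, and $A_d,B_d$ are unknown. They seek an undirected graph that resembles the regulatory network, and prove that it is identified by the distribution of the $X_d$. Two gaps separate this result from the biological goal. A study supplies one matrix rather than a distribution, and the graph has no directions.

Independent non-Gaussian errors identify directions [2, 3], also in high dimensions if the samples are independent [4]. Mixing obstructs these methods, since it averages the errors and pushes them towards Gaussianity. One could first undo the mixing by independent component analysis (ICA), with the genes as observations. Even for independent genes, however, the polynomial-time guarantee of [5] needs $p\gtrsim n^2$ genes for $n$ samples.

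This paper closes both gaps for the sparse linear non-Gaussian networks of Definition 2.1. The main result is Theorem 2.1, which recovers the directed graph from one matrix per study, for studies of size up to $p/\operatorname{polylog}p$. Under a skewness condition the estimator runs in polynomial time and never estimates the mixing.

The idea is that each column of the projector onto the span of the data is a linear combination of loadings. Although each column is almost Gaussian, the column of gene $l$ retains a fraction $n^{-1/2}$ of the third cumulant tensor, multiplied by the skewness of gene $l$. Averaging over $p$ columns leaves noise of order $p^{-1/2}$, so the tensor emerges when $p\gg n$. The main difficulty is that the columns are dependent, both through the network and through the projection.

Section 3 describes the estimators. Section 4 applies them to a single covariance matrix and shows that additional samples can erase the directions from that matrix.

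## 2 Regulatory Network Inference from Mixed Samples

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\kappa_r$ for the $r$-th cumulant. Fix $L\ge2$. All constants $c,C,C_0,\dots$ are positive and depend only on $L$.

A random variable is *regular* if it is centered and can be written as $h(g)$, with $g$ standard normal, $h\in C^2$ and
$$|h(z)|+|h'(z)|+|h''(z)|\le L(1+|z|)^L .$$
Examples, for suitable $L$, are centered Gaussian, uniform, exponential and $\chi_1^2$ variables.

**Definition 2.1.** We observe $D\le p$ matrices
$$X_d=S_dA_d+Z_dB_d\in\mathbb R^{p\times n_d},$$
where all $S_d$ and $Z_d$ are independent and the following hold.

1. The $k_d\ge1$ columns of $S_d$ are independent copies of the solution of $s=\Gamma s+\varepsilon$. The coordinates of $\varepsilon$ are independent and regular, and $\mathbb E|s|^2=p$.
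2. The matrix $\Gamma$ has zero diagonal and at most $L$ nonzero entries per row. Both $U=I-\Gamma$ and $U^{-1}$ have absolute row and column sums at most $L$. On every directed cycle of length $\ell$, the product of the absolute weights is at most $(1-1/L)^\ell$.
3. The $n_d-k_d$ columns of $Z_d$ are independent standard Gaussian vectors.
4. The mixing matrix $(A_d^\top|B_d^\top)^\top\in\mathbb R^{n_d\times n_d}$ is invertible. It is otherwise arbitrary and may depend on the loadings.

Gene $j$ regulates gene $i$ if $\Gamma_{ij}\ne0$. The numbers $k_d$ and the error laws are unknown. Any random rescaling of the loadings is absorbed into the mixing, including the scale factors of a multivariate $t$-distribution.

The essential change from [1], apart from setting the locations to zero, is that our signal loadings will not be elliptical. Some such change is necessary, because an elliptical model cannot distinguish two networks with the same dispersion matrix.

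### 2.1 Recovery Guarantees

Put $N=\sum_dn_d$ and
$$\delta=\frac1{\sqrt N}+\max_d\sqrt{\frac{n_d}{p}},\qquad \gamma=\min\big(\{1\}\cup\{|\Gamma_{ij}|:\Gamma_{ij}\neq0\}\big),\qquad \bar\kappa_r=\frac1p\sum_{l=1}^p\kappa_r(s_l).$$

**Theorem 2.1.** In Definition 2.1, assume that $\sum_dk_d\ge N/L$ and that one of the following holds:

- **(a)** $|\kappa_3(\varepsilon_b)|\ge1/L$ for all $b$, and $|\bar\kappa_3|\ge1/L$;
- **(b)** $\kappa_4(\varepsilon_b)\ge1/L$ for all $b$.

In each case there is an estimator $\hat\Gamma$ that uses only $L$, the $n_d$ and the column spaces of the $X_d$, and has the following property. If $p\ge C$ and $\gamma\ge(\log p)^C\delta$, then with probability at least $1-p^{-10}$,
$$\operatorname{supp}\hat\Gamma=\operatorname{supp}\Gamma\qquad\text{and}\qquad\|\hat\Gamma-\Gamma\|_\infty\le(\log p)^C\delta .$$
In case (a), $\hat\Gamma$ is computed with $p^{O(L)}$ arithmetic operations.

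No faithfulness assumption is made, and the condition numbers of the mixing matrices play no role. When $N\max_dn_d\le p$, the error is the parametric rate $N^{-1/2}$ up to logarithms.

**Remark 2.1.** We prove case (a) under two further relaxations.

1. The mixing matrices may instead be non-random with corank at most $k_d/8$. This covers centering the genes and regressing out a few known covariates.
2. The signal loadings may be $s+M'\varepsilon'$, normalized to have expected squared norm $p$. Here $M'$ is $p\times p$ with absolute row and column sums at most $L$. The vector $\varepsilon'$ is independent of $\varepsilon$ and has independent regular coordinates with zero third moments. This covers measurement errors and hidden confounders that are unskewed and have summable effects.

## 3 Parameter Estimation

Fix a smooth, odd, compactly supported function $\psi_0$ with $\psi_0(y)=y$ on $[-1,1]$. Put $\psi(y)=\tau\psi_0(y/\tau)$, where $\tau=(\log p)^{C_1}$ and $C_1$ is sufficiently large. Throughout this section, $p$ is large and $\sqrt{n_d/p}\le(\log p)^{-C_0}$ for all $d$, with $C_0$ sufficiently large.

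### 3.1 Cumulants without Unmixing

Let $P_d$ be the orthogonal projector onto the column space of $X_d$, and let $Y^d=pP_d/\sqrt{n_d}$. Define
$$T_{ijk}=\sum_{d=1}^D\frac{n_d^{3/2}}{p}\sum_{l=1}^p\psi(Y^d_{il})\,\psi(Y^d_{jl})\,\psi(Y^d_{kl}).\tag{1}$$

**Proposition 3.1.** In Definition 2.1, with probability at least $1-p^{-10}$,
$$\max_{i,j,k}\big|T_{ijk}-\theta\,\bar\kappa_3\,\mathbb E[s_is_js_k]\big|\le(\log p)^CN\delta,\qquad\theta=\sum_dk_d .$$
Under Remark 2.1 the same holds with some $\theta$ between $\frac12\sum_dk_d$ and $\sum_dk_d$.

The proof does not use the in-degree or cycle conditions. The statistic $T$ can therefore be supplied to other methods based on third cumulants.

### 3.2 Unmixing under Positive Kurtosis

On the vectors $y$ in the column space of $X_d$ with $|y|^2\le C_2p$, consider the contrast
$$\mathcal C(y)=\frac1p\sum_l\psi(y_l)^4-\Big(\frac{|y|^2}{p}\Big)^3 .$$

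**Proposition 3.2.** Assume Definition 2.1 and (b). There are constants $c_1,C_2$ such that the following holds with probability at least $1-p^{-12}$. The local maximizers of $\mathcal C$ with value within $c_1$ of the maximum form exactly $k_d$ pairs $\pm y$. After rescaling to length $\sqrt p$, they equal the columns of $S_d$ up to order, signs and an entrywise error of at most $(\log p)^C\sqrt{n_d/p}$.

Thus one matrix reveals both the number of signal loadings and the loadings themselves. We do not know an efficient way to find these maximizers over the whole range of $n_d$.

### 3.3 From a Cumulant Tensor to the Network

Let $m_b$ be the columns of $U^{-1}$. For $r\in\{3,4\}$, any multiple of the $r$-th cumulant tensor of $s$ has the form $K=\sum_b\lambda_bm_b^{\otimes r}$. Write $K(v)$ for its contraction with $v$ in one index, arranged as a $p\times p^{r-2}$ matrix. Given an estimate $\hat K$ and a tolerance $\beta$, proceed as follows.

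1. List the $v\in(p^{-1}\mathbb Z)^p$ with at most $L+1$ nonzero entries and $\|v\|_\infty=1$. Keep $v$ if all $2\times2$ minors of $\hat K(v)$ are at most $C_3\beta$ in absolute value.
2. Group the kept vectors that agree entrywise, up to sign, within $L^{-2}/2$. Choose one from each group, and set its entries of size at most $C_4\beta$ to zero.
3. Match these vectors to the genes so as to maximize the product of the absolute matched entries. Divide each vector by its matched entry, and use the results as the rows of $I-\hat\Gamma$.

**Proposition 3.3.** Suppose that $c\le|\lambda_b|\le C$ for all $b$. There are constants $C_3,C_4,c_2$ such that, if $\|\hat K-K\|_\infty\le\beta$ and $1/p\le\beta\le c_2\gamma$, then $\operatorname{supp}\hat\Gamma=\operatorname{supp}\Gamma$ and $\|\hat\Gamma-\Gamma\|_\infty=O(\beta)$.

## 4 Results for a Single Co-expression Matrix

### 4.1 Fewer Samples than Genes

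The matrices $XX^\top$ and $X$ have the same column space. Theorem 2.1 and Remark 2.1 therefore give the following.

**Corollary 4.1.** Let $X$ consist of $n$ independent copies of $s$ as in Definition 2.1. Assume (a) or (b), $\gamma\ge1/L$, $p\geq C$ and
$$(\log p)^C\le n\le p/(\log p)^C .$$
Then the directed graph can be recovered from $XX^\top/n$ with probability at least $1-p^{-10}$. Under (a) this takes polynomial time, and it also works for the centered sample covariance matrix of data with unknown mean.

The population covariance matrix generally does not determine this graph. The additional information lies in the sampling noise.

### 4.2 More Samples than Genes

Under arbitrary mixing some upper limit on $n$ is unavoidable, since for $n\ge p$ the column space is typically all of $\mathbb R^p$. The next theorem shows that the limit remains even when the whole covariance matrix is observed.

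**Theorem 4.1.** Let $\varepsilon=g+\zeta\in\mathbb R^p$, where $g$ is standard Gaussian, all $2p$ coordinates are independent, $\mathbb E\zeta_b=0$, $|\zeta_b|\le L$ and $\operatorname{Var}\zeta_1=\operatorname{Var}\zeta_2$. Let $M$ be invertible, and let $O$ be an orthogonal matrix acting only on the first two coordinates. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $XX^\top$ when $X$ has $n$ independent columns distributed as $M\varepsilon$ and $MO\varepsilon$, respectively.

1. We have
$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le C\big(\sqrt{p/n}+|\kappa_4(\varepsilon_1)|+|\kappa_4(\varepsilon_2)|\big).$$
2. Suppose that $p^{-1}\sum_{b\ge3}\kappa_3(\varepsilon_b)^2\ge1/L$, and that $|\mathbb E\langle a,\varepsilon\rangle^3-\mathbb E\langle a,O\varepsilon\rangle^3|\ge1/L$ for some unit vector $a$ supported on the first two coordinates. Then
$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)\ge1-C(1/n+n/p).$$

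For example, take $s_b=\varepsilon_b$ for $b\ge3$ and compare
$$s_1=\varepsilon_1,\quad s_2=\frac{s_1+\varepsilon_2}{\sqrt2}\qquad\text{with}\qquad s_2=\varepsilon_1,\quad s_1=\frac{s_2+\varepsilon_2}{\sqrt2}.$$
Here $O$ acts by $2^{-1/2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$. Let each $\zeta_b$ be a centered Bernoulli$(q)$ variable with $q(1-q)=1/6$ and $q<1/2$, so that $\kappa_4=0$ and $\kappa_3>0$. After a common rescaling, both models satisfy Definition 2.1 and (a) for a fixed $L$. Regularity is checked in Appendix D.

With $a=e_1$, Theorem 4.1 gives a threshold without logarithms. The total variation distance tends to $1$ if $n\to\infty$ and $n/p\to0$, and it tends to $0$ if $n/p\to\infty$.

For a slightly smaller fixed $q$, condition (b) holds and the distance is eventually below $1/2$ as $n/p\to\infty$. The upper limit in Corollary 4.1 is therefore sharp up to logarithms in both cases.

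## 5 Discussion

In the networks studied here, having more genes than samples makes directions recoverable. The other genes act as references that expose the higher cumulants of any small group, however the samples were mixed.

The row and column sum conditions exclude strong hubs of growing degree, and we have not optimized the logarithmic factors. The guarantees are theoretical, and we report no experiments. It remains open whether polynomial time suffices over the same range when the skewness of the genes cancels on average. For symmetric errors, the low-degree bound in [5] suggests an obstacle to efficient unmixing near $n=\sqrt p$.

## References

[1] T. Pandeva, M. Jonker, L. Hamoen, J. Mooij, P. Forré. Robust multi-view co-expression network inference. arXiv:2409.19991, 2024.

[2] S. Shimizu, P. Hoyer, A. Hyvärinen, A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 2006.

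[3] G. Lacerda, P. Spirtes, J. Ramsey, P. Hoyer. Discovering cyclic causal models by independent components analysis. *UAI*, 2008.

[4] Y. S. Wang, M. Drton. High-dimensional causal discovery under non-Gaussianity. *Biometrika*, 2020.

[5] A. Auddy, M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156, 2023.

[6] O. Stegle, C. Lippert, J. Mooij, N. Lawrence, K. Borgwardt. Efficient inference in matrix-variate Gaussian models with iid observation noise. *NeurIPS*, 2011.

[7] S. Zhou. Gemini: graph estimation with matrix variate normal instances. *Annals of Statistics*, 2014.

[8] R. Shah, B. Frot, G.-A. Thanei, N. Meinshausen. RSVP-graphs: fast high-dimensional covariance matrix estimation under latent confounding. arXiv:1811.01076, 2018.

[9] A. Chen, Q. Zhou. Causal discovery on dependent mixed data with applications to gene regulatory network inference. arXiv:2603.24783, 2026.

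[10] C. E. Kumbasar, E. E. Kumbasar, T. Adali. Sample dependence-aware blind source separation for linear causal discovery. arXiv:2610.06656, 2026.

[11] J. Peters, P. Bühlmann. Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 2014.

[12] J. Zscheischler, D. Janzing, K. Zhang. Testing whether linear equations are causal: a free probability theory approach. *UAI*, 2011.

[13] K. Liu, H. Kargupta, J. Ryan. Random projection-based multiplicative data perturbation for privacy preserving distributed data mining. *IEEE TKDE*, 2006.

[14] S. Bubeck, S. Ganguly. Entropic CLT and phase transition in high-dimensional Wishart matrices. arXiv:1509.03258, 2015.

[15] S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields*, 2009.

[16] I. Nourdin, G. Peccati, G. Reinert. Second order Poincaré inequalities and CLTs on Wiener space. *Journal of Functional Analysis*, 2009.

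[17] N. El Karoui, D. Bean, P. Bickel, C. Lim, B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 2013.

[18] C. Améndola, M. Drton, A. Grosdos, R. Homs, E. Robeva. Third-order moment varieties of linear non-Gaussian graphical models. *Information and Inference*, 2023.

[19] D. Rothenhäusler, C. Heinze, J. Peters, N. Meinshausen. backShift: learning causal cyclic graphs from unknown shift interventions. *NeurIPS*, 2015.

[20] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206, 1986.

## A Related Work

*Matrix-variate methods* [1, 6, 7] estimate undirected graphs from correlated samples. The projector $P_d$ is used in [8] to estimate a covariance matrix under latent confounding. We use it to estimate third cumulants.

*Causal discovery* with non-Gaussian errors originates in [2] and extends to cycles in [3]. The closest high-dimensional guarantee is [4], which treats acyclic graphs with independent samples and, unlike ours, allows hubs. The methods in [9, 10] handle dependent samples by modeling the dependence. Directions can also be read from covariances under equal error variances [11] or genericity assumptions on the mechanisms [12]. In contrast, Corollary 4.1 separates models whose population covariances coincide.

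*Unmixing.* That ICA can undo a rotation of non-Gaussian data is familiar, for instance in data privacy [13]. For independent observations, [5] obtains linear sample complexity with an inefficient robust kurtosis estimator, and quadratic sample complexity with an efficient one. Proposition 3.2 follows the first idea and adds dependent observations, an unknown number of sources and entrywise control. To our knowledge, Proposition 3.1 is the first result that estimates the cumulants from a column space without unmixing.

*Tools.* The Wishart central limit theorem in [14] needs $n\gg p^3$ up to logarithms, whereas Theorem 4.1 compares two non-Gaussian laws directly for $n\gg p$. Its proof combines Lindeberg replacement, the classical splitting of a noncentral Wishart matrix and a second moment calculation. Lemma B.3 adapts the second-order Poincaré argument of [15, 16]. Leave-one-out arguments are standard [17], as are rank constraints on cumulants [18]. The cycle-product condition and the matching step come from [19].

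## B Cumulants from the Column Space

Fix a view, write $n=n_d$ and put $\eta=\sqrt{n/p}$. The latent matrix $V=(S_d|Z_d)$ has the form
$$V=ME,\qquad E_{bt}=h_{bt}(g_{bt}).$$
Here $M$ has at most $3p$ columns and bounded absolute row and column sums, so $\|M\|\le C$. The entries of $E$ are independent and regular, and some are identically zero. In Definition 2.1, $M=(U^{-1}|I)$ and $E$ is block diagonal. Remark 2.1 adds the block $M'$ to $M$.

Let $x_l,E_b\in\mathbb R^n$ be the rows of $V$ and $E$. Note that $\mathbb EV^\top V=pI$. A superscript $(b)$ means that $E_b$ has been set to zero.

Write $\xi\prec a$, or $\xi=O_\prec(a)$, if $|\xi|\le(\log p)^Ca$ outside an event of probability at most $p^Ce^{-\log^3p}$. Such bounds hold simultaneously over polynomially many indices. We choose $C_0$ last, so any quantity that is $O_\prec(\eta)$ can be assumed smaller than a given constant. We use three facts.

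**(F1)** Clipping every $g_{bt}$ at $\pm\log^2p$ changes nothing outside an event of probability $p^Ce^{-(\log^4p)/2}$. It makes $E$ a $(\log p)^C$-Lipschitz function of $g$, and it changes the expectations below by less than any fixed power of $1/p$. In particular, Gaussian concentration gives $\sum a_{bt}E_{bt}\prec|a|$ for deterministic $a$.

**(F2)** Suppose that $\xi\prec a$ with deterministic $a\ge p^{-C}$, and that $|\xi|\le p^C(1+|g|)^C$ always. Then $\|\xi\|_{L^q}\prec a$ for $1\le q\le100\log p$, by Cauchy–Schwarz on the exceptional event.

**(F3)** For $q\ge2$, a $C^1$ function of $g$ satisfies $\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\,\||\nabla f|\|_{L^q}$ [20].

We first prove a uniform law of large numbers over the dependent genes.

**Lemma B.1.** Let $1\le r\le(\log p)^C$, and let $f:\mathbb R^3\to\mathbb R$ be bounded by $r$ and $r$-Lipschitz. For $\nu\in\{0,1,2\}$ put
$$Q=\frac1p\sum_lf\big(\langle x_l,u_1\rangle,\langle x_l,u_2\rangle,\langle x_l,u_3\rangle\big)\langle x_l,a\rangle^\nu .$$
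Then $\sup|Q-\mathbb EQ|\prec\eta$, where the supremum is over $|u_i|\le r$ and $|a|\le1$. The same holds for $V^{(b)}$.

**Proof of Lemma B.1.** By (F1), choose a polylogarithmic $\sigma\ge1$ that bounds each fixed $|\langle x_l,a\rangle|$ outside an exceptional event. Let $Q'$ be $Q$ with $\langle x_l,a\rangle$ clipped at $\pm2\sigma$. Then
$$|Q-Q'|\le\frac{4r}p\,\mathcal E(a)^2,\qquad\mathcal E(a)^2=\sum_l\big(|\langle x_l,a\rangle|-\sigma\big)_+^2,$$
and $\mathbb E\,\mathcal E(a)^2\le1$. As functions of $V$, $\mathcal E(a)$ is $1$-Lipschitz and $Q'$ is $(\log p)^Cp^{-1/2}$-Lipschitz.

Clip $g$ as in (F1), and apply Gaussian concentration at $\sqrt n\log^2p$ times the Lipschitz constant. The failure probability $2e^{-n(\log^4p)/2}$ permits a union bound over a $p^{-10}$-net of the parameters, which has at most $p^{Cn}$ points. After clipping, both functions are $p^2$-Lipschitz in the parameters. Hence $\sup|Q'-\mathbb EQ'|\prec\eta$ and $\sup\mathcal E(a)^2\prec n$, which proves the claim. ∎

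Taking $f=1$ and $\nu=2$, and using $\|V-V^{(b)}\|\prec\sqrt n$, we obtain
$$\|V^\top V/p-I\|\prec\eta,\qquad\|V^{(b)\top}V^{(b)}/p-I\|\prec\eta.\tag{2}$$

Let the columns of $H$ be a fixed orthonormal basis of the column space of the mixing matrix. Put $J=HH^\top$, so that $J=I$ for invertible mixing. Then
$$P_d=VWV^\top/p,\qquad W=H(H^\top V^\top VH/p)^{-1}H^\top .$$
By (2), $\|W-J\|\prec\eta$ and $\|W^{(b)}-J\|\prec\eta$. The next lemma gives finer control.

**Lemma B.2.** We have $\|(W-J)x_l\|_\infty\prec\eta$. For deterministic $w\in[-1,1]^p$, we have $x_i^\top WV^\top w\prec\sqrt{np}$.

**Proof of Lemma B.2.** We have
$$V^\top V-V^{(b)\top}V^{(b)}=\sum_{b'=b\text{ or }b''=b}(M^\top M)_{b'b''}E_{b'}E_{b''}^\top,\tag{3}$$
and the absolute coefficients sum to at most $C$. For any vector $a$, possibly random, let $\Lambda(a)=\max_b|a^\top WE_b|$. The identity
$$W-W^{(b)}=-W\big(V^\top V-V^{(b)\top}V^{(b)}\big)W^{(b)}/p$$
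and $|E_b|^2\prec n$ give $a^\top(W-W^{(b)})E_b\prec\eta^2\Lambda(a)$. Since $\eta$ is small, it follows that
$$\Lambda(a)\le2\max_b|a^\top W^{(b)}E_b|.$$

Take $a=e_t$ and apply (F1) conditionally on the rows other than $E_b$. This gives $\Lambda(e_t)\prec1$ and $e_t^\top(W^{(b)}-J)E_b\prec\eta$. Therefore $e_t^\top(W-J)E_b\prec\eta$.

Next take $a=V^\top w=a^{(b)}+(M^\top w)_bE_b$. By (F1), $|a^{(b)}|\prec\sqrt{np}$, and $|(M^\top w)_b|\le C$. Conditioning again gives $a^\top W^{(b)}E_b\prec\sqrt{np}+n$, so $\Lambda(a)\prec\sqrt{np}$.

Both claims follow from $x_l=\sum_bM_{lb}E_b$. ∎

For a $C^2$ function of $g$ whose derivatives grow at most polynomially, define the seminorm
$$[f]=\big\||\nabla f|\big\|_{L^4}+\sqrt n\,\big\|\|\nabla^2f\|\big\|_{L^4}.$$

**Lemma B.3.** The joint third cumulant satisfies $|\kappa(f_1,f_2,f_3)|\le2n^{-1/2}[f_1][f_2][f_3]$.

**Proof of Lemma B.3.** Center the functions. Let
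$$\mathcal R\phi(g)=\int_0^1\mathbb E_{g'}\phi\big(tg+\sqrt{1-t^2}\,g'\big)\,dt,$$
where $g'$ is an independent copy of $g$. The Gaussian covariance identity is $\operatorname{Cov}(f_1,\phi)=\mathbb E\langle\mathcal R\nabla f_1,\nabla\phi\rangle$. With $\phi=f_2f_3$ it gives
$$\kappa(f_1,f_2,f_3)=\operatorname{Cov}(G_2,f_3)+\operatorname{Cov}(G_3,f_2),\qquad G_j=\langle\mathcal R\nabla f_1,\nabla f_j\rangle .$$
The product rule and the inequalities of Jensen and Hölder give $\||\nabla G_j|\|_{L^2}\le n^{-1/2}[f_1][f_j]$. Apply Cauchy–Schwarz and the Gaussian Poincaré inequality to each covariance. ∎

**Proof of Proposition 3.1.** In the definition of $W$, replace the matrix inverse by the matrix function $\omega$, where $\omega\in C_c^\infty(\mathbb R)$ equals $1/x$ on $[1/4,4]$. By (2), this changes neither $W$ nor its derivatives outside an exceptional event. The Fourier representation of $\omega$ shows that the matrix function has bounded first and second derivatives, so (F2) applies to all quantities below.

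Put $Y_{il}=x_i^\top Wx_l/\sqrt n$. For fixed $i,j,k$, the view contributes $n^{3/2}F$ to (1), where
$$F=\frac1p\sum_l\psi(Y_{il})\psi(Y_{jl})\psi(Y_{kl}).$$

*Step 1: removing $W$ from the third cumulants.* The chain rule gives
$$|\nabla_gf|\prec|\nabla_Ef|,\qquad\|\nabla_g^2f\|\prec\|\nabla_E^2f\|+\|\nabla_Ef\|_\infty.\tag{4}$$
For functions of $V$, the same holds with $V$ in place of $E$, by the bounds on $M$.

Consider $\mathcal B(\alpha,\alpha')=n^{-1/2}\alpha^\top EJE^\top\alpha'$ for deterministic $\alpha,\alpha'$. Its Hessian in $E$ has norm at most $2n^{-1/2}|\alpha||\alpha'|$, and its gradient is
$$n^{-1/2}\big(\alpha(JE^\top\alpha')^\top+\alpha'(JE^\top\alpha)^\top\big).$$
Since $\|JE^\top\alpha\|_\infty\prec|\alpha|$ by (F1), we get
$$[\mathcal B(\alpha,\alpha')]\prec|\alpha||\alpha'|.\tag{5}$$

Let $\alpha_i$ be row $i$ of $M$. Then $Y_{il}=\mathcal B(\alpha_i,\alpha_l)+R$, where $R=n^{-1/2}x_i^\top(W-J)x_l$. On the event in (2),
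$$\sqrt n\,\nabla_VR=e_i\big((W-J)x_l\big)^\top-(P_de_i)(Wx_l)^\top+(i\leftrightarrow l).$$
Here $|P_de_i|\le\|V\|\|W\||x_i|/p\prec\eta$. Lemma B.2 and (F1) give $\|Wx_l\|_\infty\prec1$. Consequently,
$$|\nabla_VR|\prec\eta,\qquad\sqrt n\,\|\nabla_VR\|_\infty\prec\eta.$$

Along a direction of unit Frobenius norm, the first two derivatives of $W$ have operator norms $O(p^{-1/2})$ and $O(p^{-1})$. The product rule therefore gives
$$\sqrt n\,\|\nabla_V^2R\|\prec\eta+\sqrt n\,p^{-1/2}+n/p\prec\eta .$$
By (4) and (5), $[R]\prec\eta$ and $[Y_{il}]\prec1$. By Lemma B.3, dropping the remainders changes $\kappa(Y_{il},Y_{jl},Y_{kl})$ by $O_\prec(n^{-1/2}\eta)=O_\prec(p^{-1/2})$.

*Step 2: decoupling gene $l$.* Put
$$a_b=|M_{ib}|+|M_{jb}|+|M_{kb}|,\qquad\mathcal I=\{b:a_b>|M_{lb}|\},\qquad\rho_l^2=\sum_ba_b|M_{lb}|.$$
Restrict $\alpha_i,\alpha_j,\alpha_k$ to $\mathcal I$, and restrict $\alpha_l$ to its complement. Each vector moves by at most $\rho_l$. By (5) and Lemma B.3, the cumulant changes by $O_\prec(n^{-1/2}\rho_l)$.

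The modified row $\tilde x_l$ is independent of $(\tilde x_i,\tilde x_j,\tilde x_k)$, and different columns are independent and centered. The modified cumulant is thus exactly
$$n^{-3/2}\sum_{t,t'}J_{tt'}^3\,\mathbb E[\tilde x_{it}\tilde x_{jt}\tilde x_{kt}]\,\mathbb E[\tilde x_{lt'}^3].$$
Removing the tildes changes each moment by $O(\rho_l)$, and $\sum|J_{tt'}|^3\le n$. Also $\sum_l\rho_l^2\le C$, so $p^{-1}\sum_l\rho_l\le Cp^{-1/2}$. Neither the noise columns nor $\varepsilon'$ contribute third moments. Hence
$$\frac1p\sum_l\kappa(Y_{il},Y_{jl},Y_{kl})=n^{-3/2}\theta_d\,\bar\kappa_3\,\mathbb E[s_is_js_k]+O_\prec(p^{-1/2}),\qquad\theta_d=\sum_{t,t'\le k_d}J_{tt'}^3.\tag{6}$$

We have $J_{tt}^3\ge1-3(I-J)_{tt}$ and $\sum_{t\ne t'}|J_{tt'}|^3\le\operatorname{tr}(I-J)$. Therefore
$$k_d-4\operatorname{tr}(I-J)\le\theta_d\le k_d,$$
and $\theta=\sum_d\theta_d$ is as claimed.

*Step 3: the mean of $F$.* Let $\mu_l=|\mathbb EY_{il}|+|\mathbb EY_{jl}|+|\mathbb EY_{kl}|$. Apply Lemma B.2 and (F2) with $w_l=\operatorname{sign}\mathbb EY_{il}$, and likewise for $j$ and $k$. This gives $\sum_l\mu_l\prec\sqrt p$.

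Step 1, (F2) and (F3) give $\|Y_{il}-\mathbb EY_{il}\|_{L^q}\prec1$ for $q=100\log p$. If $\mu_l\le1$ and $C_1$ is large, each of the three arguments of $\psi$ therefore lies in $[-\tau,\tau]$ with probability at least $1-p^{-100}$. Expanding around the means gives
$$\mathbb E\big[\psi(Y_{il})\psi(Y_{jl})\psi(Y_{kl})\big]=\kappa(Y_{il},Y_{jl},Y_{kl})+O_\prec(\mu_l+p^{-1}).$$
This also holds when $\mu_l>1$, because the expectation and the cumulant are both $O_\prec(1)$. Averaging over $l$ and using (6),
$$n^{3/2}\,\mathbb EF=\theta_d\,\bar\kappa_3\,\mathbb E[s_is_js_k]+O_\prec(n\eta).\tag{7}$$

*Step 4: fluctuations.* Put $u_i=Wx_i/\sqrt n$, so that $Y_{il}=\langle x_l,u_i\rangle$. We have $\|u_i\|_\infty\prec n^{-1/2}$, and the derivative of $V\mapsto u_i$ has norm $O_\prec(n^{-1/2})$.

With $u_i,u_j,u_k$ held fixed, the gradient of $F$ in $V$ has norm $O_\prec(p^{-1/2})$. The derivative of $F$ in the argument $u_i$, along a unit vector $a$, is the quantity $Q$ of Lemma B.1 with $\nu=1$ and $f(y)=\psi'(y_1)\psi(y_2)\psi(y_3)$.

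The polylogarithmic bound on $|u_i|$ does not depend on $\tau$. For deterministic arguments within that bound and large $C_1$, (F1) therefore gives
$$\mathbb EQ=\bar\kappa_3\sum_{t\le k_d}u_{jt}u_{kt}a_t+O(p^{-1})=O\big(\|u_j\|_\infty|u_k|+p^{-1}\big).$$
Lemma B.1 is uniform in the arguments, so $Q\prec n^{-1/2}+\eta$ at the random arguments, uniformly in $a$. The same holds for the derivatives in $u_j$ and $u_k$. Thus
$$|\nabla_gF|\prec p^{-1/2}+n^{-1/2}(n^{-1/2}+\eta),\qquad\text{so}\qquad n^{3/2}|\nabla_gF|\prec\sqrt n+n\eta .$$

Different views use disjoint Gaussian variables. The gradient of their sum therefore has norm
$$O_\prec\Big(\big(\textstyle\sum_d(n_d+n_d^3/p)\big)^{1/2}\Big)=O_\prec(N\delta).$$
Apply (F2), (F3) with $q=100\log p$, and Markov's inequality. A union bound over $i,j,k$, together with (7), completes the proof. ∎

## C Recovery of the Loadings and the Network

**Proof of Proposition 3.2.** Since $U^{-1}U=I$, every row of $U^{-1}$ has an entry of size at least $1/L$. Hence (b) gives $\bar\kappa_4\ge L^{-5}$.

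Write $y=Vu$ and regard $\mathcal C$ as a function of $u$. By (2), its domain contains $\{|u|^2\le C_2/2\}$ and lies in $\{|u|^2\le2C_2\}$. Let $u_S$ be the first $k_d$ coordinates of $u$, and let $\sigma=p^{-1}\sum_l(\operatorname{Var}s_l-1)^2$. By Lemma B.1 and (2), the function $\mathcal C$, its gradient and its Hessian are uniformly within $O_\prec(\eta)$ of those of
$$\mathcal C_0(u)=3|u|^4+3\sigma|u_S|^4+\bar\kappa_4\sum_{t\le k_d}u_t^4-|u|^6 .$$
The same holds for $\mathcal C^{(b)}$. Indeed, deleting $E_b$ changes the variances and fourth cumulants in row $l$ by $O(|M_{lb}|)$, which averages to $O(1/p)$.

*The maximizers.* Put $a_4=3+3\sigma+\bar\kappa_4$ and $\rho^2=2a_4/3$. Then
$$\mathcal C_0(u)\le a_4|u|^4-|u|^6-\bar\kappa_4|u|^2\Big(|u|^2-\max_{t\le k_d}u_t^2\Big).$$
So the global maximizers of $\mathcal C_0$ are $\pm\rho e_t$ for $t\le k_d$. Outside balls of any fixed radius around them, $\mathcal C_0$ is below its maximum by a constant.

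At these points the Hessian is diagonal, with entries among $-8a_4\rho^2$, $-4\bar\kappa_4\rho^2$ and $-4(a_4-3)\rho^2$. It is $C$-Lipschitz in operator norm on the domain. Choose a small constant radius, and take $C_2$ large enough for the domain to contain the balls.

Then $\mathcal C$ and every $\mathcal C^{(b)}$ are strongly concave on each ball, with a constant modulus. Each has exactly one maximizer there, at distance $O_\prec(\eta)$ from the center. For small $c_1$ this proves the count.

*The entrywise bound.* Let $\hat u$ and $\hat u^{(b)}$ be the maximizers near $\rho e_t$, and put $\Lambda=\max_b|\langle E_b,\hat u\rangle|$. Deleting $E_b$ changes $x_l$ by $M_{lb}E_b$. It therefore changes $(\psi^4)'(\langle x_l,\hat u\rangle)x_l$ by $O_\prec(|M_{lb}|\sqrt n(1+\Lambda))$. By (3), it changes $V^\top V\hat u/p$ by $O_\prec(\sqrt n\Lambda/p)$. Strong concavity gives
$$|\hat u-\hat u^{(b)}|\le C\big|\nabla\mathcal C^{(b)}(\hat u)-\nabla\mathcal C(\hat u)\big|\prec\frac{\sqrt n}p(1+\Lambda).$$

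The vector $\hat u^{(b)}$ is independent of $E_b$, so (F1) yields
$$\langle E_b,\hat u-\rho e_t\rangle\prec\eta+\eta^2(1+\Lambda).$$
This implies first $\Lambda\prec1$, and then $\|V\hat u-\rho Ve_t\|_\infty\prec\eta$. Finally, $|V\hat u|/\sqrt p=\rho+O_\prec(\eta)$ and $\|V\|_\infty\prec1$, so the rescaled vector is within $O_\prec(\eta)$ of $Ve_t$ in every entry. ∎

**Proof of Proposition 3.3.** Let $r_b$ be row $b$ of $U$ divided by its largest absolute entry, which lies in $[1,L]$. For a vector $v$ put $y=U^{-\top}v$. Then
$$K(v)=\sum_b\lambda_by_b\,m_b\big(m_b^{\otimes(r-2)}\big)^\top .$$
For listed $v$, the entries of $K(v)$ are bounded, and its $2\times2$ minors differ from those of $\hat K(v)$ by $O(\beta)$. Since $K(r_b)$ has rank one, the rounding of $r_b$ to the grid is kept when $C_3$ is large.

Conversely, suppose that $v$ is kept. The matrix $UK(v)(U^\top)^{\otimes(r-2)}$ has the entries $\lambda_by_b$ in distinct rows and columns, and is zero elsewhere. By multilinearity, its $2\times2$ minors are at most $L^6$ times the largest such minor of $K(v)$. Hence $|y_by_{b'}|\le C\beta$ for $b\ne b'$.

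Also $1=\|U^\top y\|_\infty\le L\|y\|_\infty$. All coordinates of $y$ except one are therefore $O(\beta)$. It follows that $\|v\mp r_b\|_\infty\le C_4\beta$ for some $b$ and some sign.

For $b\ne b'$ we have $\|U^{-\top}(r_b\pm r_{b'})\|_\infty\ge1/L$, and thus $\|r_b\pm r_{b'}\|_\infty\ge L^{-2}$. The nonzero entries of $r_b$ have size at least $\gamma/L$. For small $c_2$, step 2 consequently returns one estimate of each $\pm r_b$. Its support is exact, and each nonzero entry has relative error at most $1/(4L)$.

Any incorrect matching differs from the correct one on disjoint cycles. A cycle of length $\ell$ multiplies the product of the matched entries by at most
$$\Big(\big(1-\tfrac1L\big)\frac{1+1/(4L)}{1-1/(4L)}\Big)^\ell<1 .$$
So the matching is correct. The matched entries are bounded away from zero, and dividing by them preserves the error $O(\beta)$. ∎

**Proof of Theorem 2.1.** Since $\gamma\le1$, the hypothesis implies the size condition of Section 3 when $C$ is large.

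Under (a), take $\hat K=T/N$. By Proposition 3.1, it estimates the tensor with coefficients $\lambda_b=\theta\bar\kappa_3\kappa_3(\varepsilon_b)/N$. Their absolute values lie between two positive constants.

Under (b), pool the loadings from Proposition 3.2 over all views. Let $\hat K$ be the fourth cumulant tensor computed from their empirical second and fourth moments about zero. The unknown signs cancel in these moments. Replacing the estimated loadings by the true ones costs $O_\prec(\max_d\sqrt{n_d/p})$ per entry. Clipping and Hoeffding's inequality bound the sampling error by $O_\prec(N^{-1/2})$. Here $\lambda_b=\kappa_4(\varepsilon_b)$.

In both cases, apply Proposition 3.3 with $\beta=(\log p)^{C'}\delta$, and take $C>C'$ sufficiently large. Under (a), the projectors, the statistic (1) and the matching take polynomial time, and the list in step 1 has $p^{O(L)}$ elements. ∎

## D The Threshold for Covariance Matrices

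**Proof of Theorem 4.1.** Since $M$ is invertible, we may assume $M=I$.

*Part 1.* We may assume $n\ge C'p$ for a large constant $C'$, since otherwise the bound is trivial. Under either hypothesis, a column is a standard Gaussian vector plus an independent shift. The shift has the law $\pi_0$ of $\zeta$ or the law $\pi_1$ of $O\zeta$. We change the columns from $\pi_0$ to $\pi_1$ one at a time.

In one such step, condition on the shifts of the other $n-1$ columns. These form a matrix of rank at most $p$. An orthogonal transformation of those columns makes $n-1-p$ of the shifts zero, while preserving the Gram matrix and the law of the Gaussian part.

Put $r=n-p$. Then $XX^\top$ is the sum of the Gram matrix of $G+ze_1^\top\in\mathbb R^{p\times r}$ and an independent matrix whose law is unaffected by the step. Here $G$ is standard Gaussian and $z$ is the shift being changed. By rotation invariance, we may replace $e_1$ by an independent uniform unit vector $\xi\in\mathbb R^r$.

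The density of $G+z\xi^\top$ with respect to the law of $G$ is
$$\mathcal L_j(G)=\mathbb E_{z\sim\pi_j,\,\xi}\exp\big(z^\top G\xi-|z|^2/2\big).$$
By data processing, one step costs at most $\|\mathcal L_0-\mathcal L_1\|_{L^2}$ in total variation. Let $t=\langle\xi,\xi'\rangle$, where primes denote independent copies. Gaussian integration gives
$$\|\mathcal L_0-\mathcal L_1\|_{L^2}^2=\mathbb E_t\iint e^{t\langle z,z'\rangle}\,d(\pi_0-\pi_1)(z)\,d(\pi_0-\pi_1)(z')=\mathbb E_t[\Delta(t)\Pi(t)].$$
With $\zeta_{12}=(\zeta_1,\zeta_2)$, the two factors are
$$\Delta(t)=\sum_{j\ge0}\frac{t^j}{j!}\big|\mathbb E\zeta_{12}^{\otimes j}-\mathbb E(O\zeta_{12})^{\otimes j}\big|^2,\qquad\Pi(t)=\prod_{b\ge3}\mathbb Ee^{t\zeta_b\zeta_b'} .$$

Put $\kappa=|\kappa_4(\varepsilon_1)|+|\kappa_4(\varepsilon_2)|$. The terms with $j\le2$ vanish. The fourth moment tensor is rotation invariant apart from its cumulant part, which has norm at most $\kappa$. On $[-1,1]$, the odd part of $\Delta$ is therefore $O(|t|^3)$ and the even part is $O(\kappa^2t^4+t^6)$.

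Since $\log\mathbb Ee^{t\zeta_b\zeta_b'}=(\operatorname{Var}\zeta_b)^2t^2/2+O(|t|^3)$, we have
$$\Pi(\pm t)\le e^{Cpt^2},\qquad|\Pi(t)-\Pi(-t)|\le Cp|t|^3e^{Cpt^2}.$$
The variable $t$ is symmetric, and its even moments are bounded by those of $\mathcal N(0,1/r)$. For large $C'$ it follows that
$$\mathbb E_t[\Delta\Pi]\le C\,\mathbb E_t\big[(\kappa^2t^4+pt^6)e^{Cpt^2}\big]\le C\Big(\frac{\kappa^2}{r^2}+\frac p{r^3}\Big).$$
Taking square roots and summing over the $n$ steps proves part 1.

*Part 2.* Let $x_b$ be the rows of $X$, and put $y=a_1x_1+a_2x_2$. The statistic
$$\mathcal T=\frac1{np}\sum_{b\ge3}\kappa_3(\varepsilon_b)\langle y,x_b\rangle^3$$
is a function of $XX^\top$. Given $y$, its summands are independent, and
$$\mathbb E[\mathcal T\mid y]=\Big(\frac1p\sum_{b\ge3}\kappa_3(\varepsilon_b)^2\Big)\frac1n\sum_ty_t^3,\qquad\operatorname{Var}(\mathcal T\mid y)\le\frac{C|y|^6}{n^2p}.$$
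Thus $\operatorname{Var}\mathcal T\le C(1/n+n/p)$ under both hypotheses, while the two means differ by at least $L^{-2}$. Chebyshev's inequality proves part 2. ∎

**Regularity of the errors.** Let $\Psi$ and $f$ be the distribution function and density of $g_b+\zeta_b$, and let $\Phi$ and $\varphi$ be those of $g_b$. The map $h=\Psi^{-1}\circ\Phi$ satisfies $|h(z)-z|\le L$. For $z\ge0$,
$$h'(z)=\frac{\varphi(z)}{1-\Phi(z)}\cdot\frac{1-\Psi(h(z))}{f(h(z))}\le C(1+z),$$
because the Gaussian Mills ratio is bounded on $[-2L,\infty)$. The case $z\le0$ is symmetric. Finally,
$$h''=-h'\big(z+h'\,(f'/f)(h)\big),\qquad|(f'/f)(x)|\le|x|+L.$$
So the errors in Theorem 4.1 are regular after enlarging $L$, and the examples of Section 4.2 lie in the class of Theorem 2.1.
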